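# A short proof of the learning rate of the regularized regression algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the error bound of Zhang, Cao and Xu for least-squares regression with penalty $\lambda\|f\|_K^q$ in a reproducing kernel Hilbert space. The probabilistic part uses only Jensen's inequality and the estimate $e^u\le 1+u+u^2$ for $|u|\le1$. The resulting bound has smaller constants and one term fewer. The same use of Jensen's inequality gives the lower bound in terms of entropy numbers. We also show that the published lower bound is false in its stated generality, and that the published rate $m^{-\beta}$, $\beta<1$, can be improved by changing $\lambda$.

**Keywords:** learning theory; regularized least squares; covering number; rate of convergence; lower bound

**AMS Subject Classifications:** 68T05; 62G08; 41A46

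## 1. Introduction

This paper concerns the algorithm

$$f_{\mathbf z,q}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad q\ge1,\ \lambda>0. \tag{1}$$

Our aim is to derive its learning rate from first principles in as few steps as possible.

For $q=2$, error analysis by covering numbers was developed by Cucker and Smale [3] and, in 2006, by Wu *et al.* [13]. In 2009, Steinwart *et al.* [11] obtained rates independent of $q$ under eigenvalue assumptions. In 2011, Zhang, Cao and Xu [16] bounded the expected error of (1) by a covering number and deduced the rate $m^{-\beta}+(\log m)^s/m$. Here $\beta$ is an approximation exponent and $s$ is a complexity exponent. They also stated a lower bound of order $m^{-\beta}$, relying on [11,12]. In 2026, Schölpple *et al.* [10] gave oracle inequalities for a wider class of methods.

The proof of the upper bound in [16] splits the sample error in two. It applies Bernstein's inequality to one part and a uniform ratio inequality to the other, solves for the accuracy at a given confidence, and integrates the tail. General theory offers two shorter routes. That of Barron [2] and Györfi *et al.* [6] uses a Bernstein-type tail bound, a union bound and tail integration. That of Liang *et al.* [8] (see also [4]) uses symmetrization, contraction and a maximal inequality for an offset Rademacher process.

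Our proof needs no tail bound, symmetrization or contraction. We show that the excess risk minus twice its empirical version has an exponential moment at most one, and sum over a net. The ingredients are classical. The decomposition with the factor two is from [6]. The direct use of exponential moments, which is the closest precedent, appears in T. Zhang [15] and Balázs *et al.* [1]. The passage from a maximum to a sum is usually credited to Pisier [9]. Our contribution is to reduce the results of [16] to these steps, and to correct them where necessary:

- Theorem 1 and Corollary 1 prove the upper bounds [16, Theorem 2 and Corollary 2] in a stronger form. The printed Theorem 2 tacitly needs a normalization of the kernel (Remark 1), whereas ours needs none.
- Corollary 2 proves the lower bound [16, Theorem 3] for every estimator when $\beta\ge1/2$. It also proves it for every $\beta\in(0,1)$ for the estimator to which [16] applies it. The unrestricted statement is false (Example 1).

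Section 2 fixes the notation, and Section 3 decomposes the error. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes.

## 2. The regularized learning problem

Let $X$ be a compact metric space, $M>0$, and $\rho$ a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$. The regression function $f_\rho(x)=\mathbf E(y\mid x)$ satisfies $|f_\rho|\le M$. We write $\|\cdot\|_\rho$ for the norm of $L_2(\rho_X)$.

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $\kappa=\sup_x\sqrt{K(x,x)}$ and $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. All estimators are taken to be measurable.

**Definition 1.** The projection of a function $f$ is $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

As in [16], the estimator is $g_{\mathbf z}=\pi_M(f_{\mathbf z,q})$. For a bounded measurable function $g$, define the excess loss and its two averages by

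$$\ell_g(x,y)=(g(x)-y)^2-(f_\rho(x)-y)^2,\qquad L(g)=\mathbf E\,\ell_g,\qquad L_{\mathbf z}(g)=\frac1m\sum_{i=1}^m\ell_g(x_i,y_i).$$

Conditioning on $x$ gives $L(g)=\|g-f_\rho\|_\rho^2$. If $|g|,|h|\le M$, then

$$|\ell_g-\ell_h|=|g-h|\,|g+h-2y|\le4M|g-h|. \tag{2}$$

## 3. Error decomposition and regularization error

The regularization error is

$$\mathcal D_q(\lambda)=\inf_{f\in\mathcal H_K}\{L(f)+\lambda\|f\|_K^q\}.$$

Comparison with $f=0$ in (1) shows that

$$f_{\mathbf z,q}\in B_R,\qquad R=(M^2/\lambda)^{1/q}. \tag{3}$$

Projection does not increase the distance to any $y_i$. Hence (1) also gives $L_{\mathbf z}(g_{\mathbf z})\le L_{\mathbf z}(f)+\lambda\|f\|_K^q$ for each fixed $f\in\mathcal H_K$. Taking expectations and then the infimum over $f$, we get $\mathbf E L_{\mathbf z}(g_{\mathbf z})\le\mathcal D_q(\lambda)$. Therefore

$$\mathbf E\|g_{\mathbf z}-f_\rho\|_\rho^2\le2\mathcal D_q(\lambda)+\mathbf E\,\Delta(g_{\mathbf z}),\qquad\text{where }\Delta(g)=L(g)-2L_{\mathbf z}(g). \tag{4}$$

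**Definition 2** (see [16]). The measure $\rho$ has approximation exponent $\beta\in(0,1]$ if, for some $c_\beta>0$, we have $\mathcal D_2(\tau)\le c_\beta\tau^\beta$ for all $\tau>0$.

Put $\theta=2\beta+q(1-\beta)$. The following computation is from [11,16] and is included for completeness.

**Lemma 1.** *If $\rho$ has approximation exponent $\beta$, then $\mathcal D_q(\lambda)\le2c_\beta^{q/\theta}\lambda^{2\beta/\theta}$.*

*Proof.* The minimizer $f$ in $\mathcal D_2(\tau)$ satisfies $L(f)\le c_\beta\tau^\beta$ and $\lambda\|f\|_K^q\le\lambda(c_\beta\tau^{\beta-1})^{q/2}$. For $\tau=(c_\beta^{q-2}\lambda^2)^{1/\theta}$, both bounds equal $c_\beta^{q/\theta}\lambda^{2\beta/\theta}$. ■

## 4. Upper bound for the generalization error

For bounded random variables $U_1,\dots,U_N$ and a convex function $\varphi\ge0$, Jensen's inequality gives

$$\varphi\big(\mathbf E\max_jU_j\big)\le\mathbf E\,\varphi\big(\max_jU_j\big)\le\sum_{j=1}^N\mathbf E\,\varphi(U_j). \tag{5}$$

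We use this with an exponential here, and with the square in Section 5.

**Definition 3.** The covering number $\mathcal N(\mathcal F,\eta)$ is the least number of closed balls of radius $\eta$ in the uniform norm that cover $\mathcal F$. We abbreviate $\mathcal N(B_1,\eta)$ to $\mathcal N(\eta)$.

Since $\pi_M$ does not increase uniform distances, $\mathcal N(\pi_M(B_R),\eta)\le\mathcal N(\eta/R)$.

**Theorem 1.** *Let $R=(M^2/\lambda)^{1/q}$. For all $m\ge1$ and $\eta>0$,*

$$\mathbf E\|\pi_M(f_{\mathbf z,q})-f_\rho\|_\rho^2\le2\mathcal D_q(\lambda)+12M\eta+\frac{64M^2}{m}\log\mathcal N(\pi_M(B_R),\eta). \tag{6}$$

*Proof.* Let $t=1/(32M^2)$ and fix $g$ with $|g|\le M$. By (2) with $h=f_\rho$, we have $|t\ell_g|\le1$ and $\mathbf E\ell_g^2\le16M^2L(g)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbf E e^{-t\ell_g}\le1-tL(g)+16M^2t^2L(g)=1-\tfrac t2L(g)\le e^{-tL(g)/2}.$$

By independence,

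$$\mathbf E e^{mt\Delta(g)/2}=e^{mtL(g)/2}\big(\mathbf E e^{-t\ell_g}\big)^m\le1.$$

Let $g_1,\dots,g_N$ be the centres of a minimal $\eta$-cover of $\pi_M(B_R)$. After projecting them, we may assume $|g_j|\le M$. Then (5) with $\varphi(u)=e^{mtu/2}$ gives

$$\mathbf E\max_j\Delta(g_j)\le\frac{2\log N}{mt}=\frac{64M^2\log N}{m}.$$

By (3), $g_{\mathbf z}$ is within $\eta$ of some $g_j$, so (2) gives $\Delta(g_{\mathbf z})\le\max_j\Delta(g_j)+12M\eta$. Substituting in (4) proves (6). ■

**Definition 4.** The space $\mathcal H_K$ has logarithmic complexity exponent $s\ge1$ if, for some $c_s>0$,

$$\log\mathcal N(\varepsilon)\le c_s\big(\log(2+1/\varepsilon)\big)^s\qquad\text{for all }\varepsilon>0. \tag{7}$$

Since $\mathcal N$ is monotone, (7) follows from the condition $\log\mathcal N(\varepsilon)\le c_s(\log(1/\varepsilon))^s$ of [16], even if that is assumed only for $\varepsilon<1/2$.

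**Corollary 1.** *Suppose that $\rho$ has approximation exponent $\beta$ and that (7) holds. For $m\ge2$ and $\lambda=m^{-\theta/2}$,*

$$\mathbf E\|\pi_M(f_{\mathbf z,q})-f_\rho\|_\rho^2\le\frac{4c_\beta^{q/\theta}}{m^\beta}+\frac{12M^2}{m}+C\,\frac{(\log m)^s}{m},$$

*where $C$ depends only on $M,q,\beta,s,c_s$. For $\lambda=m^{-\theta/(2\beta)}$, the same bound holds with $m$ in place of $m^\beta$.*

*Proof.* Take $\eta=M/m$ in Theorem 1 and apply Lemma 1. For either choice of $\lambda$, the ratio $R/\eta$ is a constant times a power of $m$. Hence $\log\mathcal N(\eta/R)=O((\log m)^s)$ by (7). ■

The first assertion is the learning rate of [16, Corollary 2], for the same estimator and the same $\lambda$. This completes the proof of the upper bound.

**Remark 1.** With $\eta_0=128M\log2/(3m)$, the bound printed in [16, Theorem 2] is

$$4\mathcal D_q(\lambda)+\frac{8\kappa^2(\mathcal D_q(\lambda)/\lambda)^{2/q}+4168M^2}{3m}\log2+\frac{8192M^2}{3m}\log\mathcal N\Big(\frac{\eta_0}{\kappa R}\Big). \tag{8}$$

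For $\eta=\eta_0/\kappa$ we have $12M\eta=512M^2\log2/(\kappa m)$. Thus (6) improves (8) term by term whenever $\kappa\ge3/8$. One can always arrange $\kappa=1$ for a nonzero kernel, since replacing $(K,\lambda)$ by $(K/\kappa^2,\lambda/\kappa^q)$ leaves (1) unchanged.

Some normalization is needed for (8) to hold. Let $x$ be uniform on $m$ points and let $y$ be an independent random sign. Take $M=1$, $q=2$, $K(x,x')=m^{-4}\mathbf 1_{\{x=x'\}}$ and $\lambda=m^{-5}$. Then $\mathcal D_2(\lambda)=0$ and $\eta_0/(\kappa R)\ge\kappa$, so the covering number is $1$ and (8) is $O(1/m)$. But $|f_{\mathbf z,2}|=1/2$ at each point sampled exactly once, so the expected error is at least $\frac14(1-1/m)^{m-1}\ge1/(4e)$.

## 5. Lower bound for the learning rate

Fix a probability measure $\nu$ on $X$, and write $\|\cdot\|$ for the norm of $L_2(\nu)$.

**Definition 5** (see [12]). The entropy number $e_i(\Theta)$ of $\Theta\subset L_2(\nu)$ is the infimum of the radii for which $2^{i-1}$ balls centred in $\Theta$ cover $\Theta$.

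For $|f|\le M$, let $P_f$ be the law under which $x\sim\nu$ and $y=\pm M$ with conditional probabilities $(M\pm f(x))/(2M)$. Its regression function is $f$. We write $\mathbf E_f$ for expectation under $P_f^m$.

The next theorem is a known type of minimax bound [12,14]. The pigeonhole step follows Yang and Barron [14]. The testing inequality, which we read off from (5), is the case $l=2$ of Guntuboyina [5, Example II.8].

**Theorem 2.** *Let $\Theta$ be a set of measurable functions with $|f|\le B<M$ for all $f\in\Theta$. Suppose that, for some $a,b,\gamma>0$,*

$$a\,i^{-\gamma}\le e_i(\Theta)\le b\,i^{-\gamma}\qquad(i\ge1). \tag{9}$$

*Then there is $c>0$ such that, for every $m\ge1$ and every estimator $\hat f_{\mathbf z}$, some $f\in\Theta$ satisfies*

$$\mathbf E_f\|\hat f_{\mathbf z}-f\|^2\ge c\,m^{-2\gamma/(1+2\gamma)}.$$

*Proof.* Put

$$\sigma^2=M^2-B^2,\qquad n=\big\lceil(12b^2m/\sigma^2)^{1/(1+2\gamma)}\big\rceil,\qquad N=2^n,\qquad\varepsilon=\tfrac a3(2n)^{-\gamma}.$$

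A maximal $2\varepsilon$-separated subset of $\Theta$ is a $2\varepsilon$-cover. Since $2\varepsilon<e_{2n}(\Theta)$, it has more than $2^{2n-1}$ points. On the other hand, $2^{n-1}$ balls of radius $2bn^{-\gamma}$ centred in $\Theta$ cover $\Theta$. One of them, with centre $h$, therefore contains $2\varepsilon$-separated points $f_1,\dots,f_N\in\Theta$.

Let $U_j=dP_{f_j}^m/dP_h^m$. The identity

$$\frac{(M+f)^2}{2M(M+h)}+\frac{(M-f)^2}{2M(M-h)}=1+\frac{(f-h)^2}{M^2-h^2}$$

and the choice of $n$ give

$$\mathbf E_hU_j^2\le\big(1+4b^2n^{-2\gamma}/\sigma^2\big)^m\le e^{n/3}\le N^{1/2}.$$

The events $A_j=\{\|\hat f_{\mathbf z}-f_j\|<\varepsilon\}$ are disjoint. Hence (5) with $\varphi(u)=u^2$ yields

$$\sum_jP_{f_j}^m(A_j)=\mathbf E_h\sum_jU_j\mathbf 1_{A_j}\le\mathbf E_h\max_jU_j\le N^{3/4}.$$

For some $j$ we thus have $P_{f_j}^m(A_j)\le N^{-1/4}\le2^{-1/4}<6/7$, and so $\mathbf E_{f_j}\|\hat f_{\mathbf z}-f_j\|^2\ge\varepsilon^2/7$. Since $n=O(m^{1/(1+2\gamma)})$, the theorem follows. ■

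Theorem 3 of [16] asserts the lower bound $C_1m^{-\beta}$ under (9) with $\gamma=\beta\in(0,1)$. It takes $B=1/4$, and the lemma on which it rests assumes $B\le M/4$. We recover it in the following form.

**Corollary 2.** *Let $\Theta$ be as in Theorem 2 with $\gamma=\beta\in(0,1)$. Assume either that*

1. *$\beta\ge1/2$, or that*
2. *(7) holds and $\lambda=m^{-\theta/2}$.*

*Then there is $C_1>0$ such that, for every $m\ge1$, some $f\in\Theta$ satisfies*

$$\mathbf E_f\|\pi_M(f_{\mathbf z,q})-f\|^2\ge C_1m^{-\beta}.$$

*Proof.* In case 1 we have $2\beta/(1+2\beta)\le\beta$, so Theorem 2 gives the bound for any estimator.

In case 2, $\pi_M(B_R)$ is covered by $2^{i-1}$ balls of radius $1/m$, where $i=O((\log m)^s)$. Let $d$ be the supremum over $f\in\Theta$ of the $L_2(\nu)$-distance from $f$ to $\pi_M(B_R)$. Enlarging the balls and moving their centres into $\Theta$ gives $ai^{-\beta}\le e_i(\Theta)\le2(d+1/m)$. Hence $d^2>m^{-\beta}$ for large $m$, and (3) gives the claim. Theorem 2 covers the finitely many remaining $m$. ■

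**Remark 2.** Suppose that case 2 holds and that all $P_f$, $f\in\Theta$, satisfy Definition 2 with a common $c_\beta$. Corollaries 1 and 2 then give the closing two-sided estimate of [16], namely a worst-case error of order $m^{-\beta}$ over $\Theta$. However, these hypotheses cannot all hold. The second choice of $\lambda$ in Corollary 1 would give the error $O((\log m)^s/m)$ uniformly on $\Theta$, contradicting Theorem 2.

The following example is not used in any proof above. It shows that Corollary 2 fails for every $\beta<1/2$ if the algorithm is unrestricted. It also shows that the distribution in [16, Theorem 3] must be allowed to depend on $m$.

**Example 1.** Let $M=1$, $\beta\in(0,1)$ and $X=\{0\}\cup\{1/j:j\ge1\}$. For $k\ge0$, let $\nu$ spread the mass $(1-2^{-\beta})2^{-k\beta}$ uniformly over $X_k=\{1/j:2^k\le j<2^{k+1}\}$. Let $\Theta_k$ consist of the functions that take values $\pm\frac14 2^{-k\beta/2}$ on $X_k$ and vanish elsewhere. They all have norm $r_k=\frac14(1-2^{-\beta})^{1/2}2^{-k\beta}$. The set $\Theta=\{0\}\cup\bigcup_k\Theta_k$ is compact in $L_2(\nu)$ and consists of continuous functions bounded by $1/4$.

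*Entropy.* The set $\{0\}\cup\bigcup_{l<k}\Theta_l$ is an $r_k$-cover with at most $2^{2^k}$ points, so $e_{2^k+1}(\Theta)\le r_k$. Two members of $\Theta_k$ in a ball of radius $r_k/2$ differ in at most a quarter of their signs. Hoeffding's bound [7], $\mathrm{Prob}\{\mathrm{Bin}(p,\frac12)\le p/4\}\le e^{-p/8}$, shows that such a ball contains at most a fraction $e^{-2^k/8}$ of $\Theta_k$. Hence $e_{2^{k-3}}(\Theta)\ge r_k/2$ for $k\ge3$. By monotonicity, (9) holds with $\gamma=\beta$.

*Algorithm.* Let $K(1/j,1/j)=4^{-j}$ and let $K$ vanish elsewhere. This is a Mercer kernel with $\|f\|_K^2=\sum_j4^jf(1/j)^2$. For an integer $n\ge1$, take $\lambda=4^{-qn}$, so that $R=4^n$. Every $f\in B_R$ satisfies $f(0)=0$ and $|f(1/j)|\le2^{-n}$ for $j>3n$. Therefore

$$\log\mathcal N(\pi_1(B_R),\eta)\le3n\log(2/\eta)\qquad(2^{-n}\le\eta\le1).$$

Let $\rho$ be any distribution with $\rho_X=\nu$ and $f_\rho\in\Theta$. If $f_\rho$ is supported in $\{1/j:j\le n\}$, then $\|f_\rho\|_K\le2^n$ and $\mathcal D_q(\lambda)\le2^{-n}$. Otherwise $\mathcal D_q(\lambda)\le\|f_\rho\|^2=O(n^{-2\beta})$.

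*Consequences.* For $\beta<1/2$, take $n=\lceil m^{1/(1+2\beta)}\rceil$ and $\eta=1/n$. Theorem 1 bounds the expected error by

$$O\big(m^{-2\beta/(1+2\beta)}\log m\big)=o(m^{-\beta}),$$

uniformly in $\rho$. This contradicts [16, Theorem 3].

For any $\beta\in(0,1)$, take instead $n=\lceil\log_2m\rceil$ and $\eta=1/m$. Each fixed $f_\rho$ has finite support, so its expected error is $O((\log m)^2/m)$. Thus no single distribution gives the lower bound for all $m$.

## 6. Conclusions

The upper bound of [16] follows from the decomposition (4), one exponential moment and the elementary inequality (5). Applied to likelihood ratios, the same inequality gives the entropy lower bound.

The comparison function enters (4) only through an expectation, so the term $\kappa^2(\mathcal D_q(\lambda)/\lambda)^{2/q}/m$ of [16] never arises. That term is what limited the rate to $m^{-\beta}$. Without it, the same hypotheses give the rate $(\log m)^s/m$ for every $q\ge1$ and every $\beta\in(0,1]$.
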